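# Pointwise efficiency of neural estimators and the number of simulations it requires

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural estimator is a network that is trained on $N$ simulated data sets to map a sample of size $m$ to the parameter of a statistical model. Training minimizes a risk averaged over a prior, and the known guarantees for trained networks are averaged in the same way. We prove that a Lipschitz-restricted ReLU network with two hidden layers is asymptotically normal and efficient at every fixed regular parameter, and that its parametric bootstrap is consistent. The only smoothness required is differentiability in quadratic mean at that parameter. Consistency holds as soon as $N\to\infty$. Efficiency holds as soon as $N/m^{p/2}\to\infty$, where $p$ is the parameter dimension. If the model has $s$ derivatives in the parameter, a data augmentation lowers the requirement to $N/m^{p/(2s)}\to\infty$. Both conditions for efficiency are necessary for any method that learns the model from non-adaptive simulations. For common Gaussian and max-stable models, any positive power of $m$ suffices.

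## 1 Introduction

Let $\{P_\theta\}_{\theta\in\Theta}$, $\Theta\subset\mathbb R^p$, be a family of distributions on $\mathbb R^d$, and suppose that $\theta$ is to be estimated from independent replicates $Z=(Z^1,\dots,Z^m)$. For large Gaussian random fields, max-stable distributions and many other models, simulation is much cheaper than evaluation of the likelihood. Neural estimators exploit this by turning estimation into regression (e.g., Sainsbury-Dale et al., 2024). One draws $\theta_1,\dots,\theta_N$ from a prior $\Pi$, simulates a sample $Z_i$ from each $P_{\theta_i}^m$, and fits a network $\hat f$ that predicts $\theta_i$ from $Z_i$. The population criterion is

$$R(f)=\int R_\theta(f)\,\Pi(d\theta),\qquad R_\theta(f)=\mathbb E_\theta|f(Z)-\theta|^2,$$

and its minimizer is the Bayes estimator $f_m^*(z)=\mathbb E(\theta\mid Z=z)$.

Rödder, Hentschel and Engelke (2025, Theorem 6.1) proved that $R(\hat f)\to0$ in probability for a restricted empirical risk minimizer and a suitable sequence $N(m)$. In their discussion of rates, $N(m)$ grows at least exponentially in $m^2$. They leave open whether neural estimators are consistent at a fixed parameter, whether they are asymptotically normal, and whether the bootstrap is valid.

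Recent work has reduced the training size. X. Li and Yang (2026) show that a recurrent deep set network is first-order equivalent to the maximum likelihood estimator at a parameter drawn from the prior. Their $N$ is polynomial in $m$, and nearly linear under analyticity conditions. They also prove bootstrap consistency under additional regularity conditions. Their approximation results hold at fixed parameters, while their generalization results are averaged over the prior. Jiang, Wang and Yang (2026) show that deep sets with a growing number of features can attain the efficient integrated risk, even when trained on smaller samples. They leave the parametric bootstrap open. R. Li and Tang (2026) obtain polynomial training sizes for the expected error of neural posterior estimators.

An averaged guarantee allows the network to fail at the parameter that generated the data. The results above also do not determine how many simulations are necessary. This paper addresses both points with three results.

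First, we bound the expected pointwise risk by $C\alpha^2(m^{-1}+N^{-2/p})$, where $\alpha$ is the Lipschitz bound of the network (Theorem 6.1). This gives pointwise and Bayesian consistency for every sequence $N\to\infty$.

Second, our main result (Theorem 6.2) shows that

$$\sqrt m\,\{\hat f(Z)-\theta_0\}\ \xrightarrow{d}\ \mathcal N(0,I_{\theta_0}^{-1})$$

at every regular $\theta_0$, together with convergence of the normalized risk and consistency of the parametric bootstrap. In uniformly regular models, also $R(\hat f)/R(f_m^*)\to1$. Standard training needs $N/m^{p/2}\to\infty$. With $s$ derivatives in $\theta$, an augmented scheme needs only $N/m^{p/(2s)}\to\infty$, which is sublinear in $m$ once $s>p/2$. No smoothness in the observations and no tail condition is assumed.

Third, these conditions on $N$ cannot be weakened, not even to a large constant multiple of $m^{p/(2s)}$ (Theorem 6.4).

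The main tool is a comparison principle that controls the trained network near one parameter, whatever its behavior elsewhere. It adapts the truncation argument behind the weak maximum principle for elliptic equations. Lipschitz regression on metric spaces was studied by Gottlieb et al. (2017), and local perturbations of least squares estimators are used for sup-norm bounds in arXiv:2612.09358. The exponents have precedents as well: $m^{p/2}$ is the familiar cost of approximate Bayesian computation with prior sampling (W. Li and Fearnhead, 2018; Nguyen, 2026), and $m^{p/(2s)}$ corresponds to the regression rates of Stone (1980).

## 2 Setup and risk decomposition

Section 2.1 defines the networks and two training schemes. Section 2.2 localizes the error at a fixed parameter, and Section 2.3 lists the running examples. All proofs are in the appendix.

### 2.1 Setup and notation

Throughout, $\Theta\subset[-B,B]^p$ is a Borel set. The $P_\theta$ have jointly measurable densities $p_\theta$ with respect to some $\sigma$-finite measure, so discrete and censored data are allowed. We write $|\cdot|$ for the Euclidean norm and $H(P_\theta,P_{\theta'})=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}$ for the Hellinger distance.

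Let $\sigma$ be the ReLU function, and let $\Psi$ be the set of *ramps*

$$\psi(z)=\sigma(a^\top z+\beta)-\sigma(a^\top z+\beta-1),\qquad a\in\mathbb Q^d,\ \beta\in\mathbb Q .$$

Rational weights only serve to make suprema measurable. We identify a distribution $P$ with the element $\psi\mapsto P\psi=\int\psi\,dP$ of $[0,1]^\Psi$, and a sample $z$ with its empirical distribution $\mathbb P_z$. For $x:\Psi\to\mathbb R$, put $\|x\|=\sup_\psi|x(\psi)|$. On distributions, this gives a neural network distance in the sense of Arora et al. (2017).

We consider the deep set networks (Zaheer et al., 2017)

$$f(x)=\rho\big(x(\psi_1),\dots,x(\psi_k)\big),\qquad f(z):=f(\mathbb P_z),$$

where $\psi_1,\dots,\psi_k\in\Psi$ and $\rho:\mathbb R^k\to\mathbb R^p$ is a ReLU network with one hidden layer. As a function of $z$, this is a network with two hidden layers whose weights are tied across replicates. The class $\mathcal F^\alpha$ consists of all such networks, of any widths, that satisfy

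$$|\rho_l(v)|\le B,\qquad |\rho_l(v)-\rho_l(v')|\le\alpha\|v-v'\|_\infty,\qquad v,v'\in[0,1]^k,\quad l=1,\dots,p. \tag{1}$$

Both the ramps and $\rho$ are trained. Restriction (1) takes the place of the weight restriction of Rödder et al. (2025), which enters their generalization bound through a Lipschitz constant.

Given a training risk $R_N$, the *neural estimator* is any measurable choice of $\hat f\in\mathcal F^\alpha$ with

$$R_N(\hat f)\le\inf_{f\in\mathcal F^\alpha}R_N(f)+m^{-2-p/2}. \tag{2}$$

Such a choice exists because $\mathcal F^\alpha$ is separable in the uniform norm. The observed sample is independent of the training data. For an integer $s\ge1$, define

$$\lambda=\min\{m,\ N/m^{p/(2s)}\}.$$

**Standard training.** The pairs $(\theta_i,Z_i)$ are independent, with $\theta_i\sim\Pi$ and $Z_i\sim P_{\theta_i}^m$, and $R_N(f)=N^{-1}\sum_i|f(Z_i)-\theta_i|^2$. For this scheme we always set $s=1$.

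**Interpolated training.** This scheme is used only for *$s$-smooth* models. By this we mean that $\Theta$ is a compact box and that the maps $\theta\mapsto P_\theta\psi$ are of class $C^s$, with derivatives bounded uniformly in $\psi$. It suffices that $\theta\mapsto p_\theta$ is $C^s$ in $L^1$. Put

$$K=\lceil m^{1/(2s)}\lambda^{1/(4p)}\rceil,\qquad n=\lceil\lambda^{1/2}\rceil,$$

and split $\Theta$ into $K^p$ congruent cells. In each cell, let $t_1,\dots,t_{s^p}$ be the centers of its $s^p$ congruent subcells, and let $L_j$ be the corresponding tensor-product Lagrange polynomials. Simulate $n$ samples at every node. In total this uses at most $2(2s)^p\lambda^{-1/4}N$ samples, which is less than $N$ for large $\lambda$.

Within a cell, let $\bar P_j$ be the average of the empirical distributions simulated at $t_j$, and let $Z_1,\dots,Z_n$ be the samples at $t_1$. For $\theta$ in that cell, set

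$$x_i(\theta)=\Big[\sum_jL_j(\theta)\bar P_j+\mathbb P_{Z_i}-\bar P_1\Big]_0^1,\qquad R_N(f)=\frac1n\sum_{i=1}^n\int|f(x_i(\theta))-\theta|^2\,\Pi(d\theta),$$

where $[\cdot]_0^1$ clips every coordinate to $[0,1]$. The pooled features are thus moved to new parameter values without further simulation. The idea is related to the regression adjustment of Beaumont et al. (2002).

### 2.2 Error decomposition

Fix $\theta_0$ and write $P_0=P_{\theta_0}$. For an input $x$ and a parameter $\theta$, we use the local coordinates

$$u=\sqrt m\,(x-P_0),\qquad h=\sqrt m\,(\theta-\theta_0).$$

Let $\nu$ be $m^{p/2}$ times the joint law of $\theta\sim\Pi$ and $Z\sim P_\theta^m$, with $x=\mathbb P_Z$. Let $\Lambda$ be $m^{p/2}$ times the random distribution of $(\theta,x)$ over which $R_N$ averages.

Fix a coordinate $l$ and a sign, and put

$$y=\pm h_l,\qquad F=\pm\sqrt m\,(\hat f_l-\theta_{0,l}),\qquad F^*=\pm\sqrt m\,(f^*_{m,l}-\theta_{0,l}).$$

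Statements about these quantities are meant for every $l$ and both signs. By (1), $F$ is an $\alpha$-Lipschitz function of $u$. With a linear function $g_m$ of $u$ to be chosen in Section 4, we write

$$F=\underbrace{F^*}_{\text{Bayes error}}+\underbrace{g_m-F^*}_{\text{approximation error}}+\underbrace{F-g_m}_{\text{generalization error}} . \tag{3}$$

This is a pointwise counterpart of the risk decomposition of Rödder et al. (2025).

The integrated excess risk is related to these quantities by

$$\int(F-F^*)^2\,d\nu\le m^{1+p/2}\{R(\hat f)-R(f_m^*)\}. \tag{4}$$

To control (3) through (4), one would need an excess risk of order $o(m^{-1-p/2})$, whereas Bayes efficiency gives only $o(m^{-1})$. Section 5 avoids this loss.

### 2.3 Examples

We use the four examples of Rödder et al. (2025). Two are centered Gaussian random fields with a nugget $\tau^2>0$. Their correlation function is either powered exponential, with unknown range and exponent in $(0,2)$, or Matérn, with unknown range and fixed smoothness. The other two are max-stable with unit Fréchet margins: the logistic model with $\theta\in(0,1)$ and $d\ge2$, and the Brown–Resnick model with semivariogram $\gamma(r)=\theta_1r^{\theta_2}$, where $\theta_1>0$ and $\theta_2\in(0,2)$.

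In each case, $\Theta$ is a compact box inside the open parameter domain, and $\Pi$ has a continuous positive density on $\Theta$. The spatial models are observed at $d$ distinct sites with at least two different pairwise distances.

## 3 Bayes risk

The first term in (3) involves only the model and the prior.

**Assumption 3.1.** The point $\theta_0$ is *regular*, meaning that it is interior to $\Theta$ and the following hold.

1. The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and non-singular Fisher information $I_{\theta_0}$.
2. Near $\theta_0$, the prior has a continuous positive density.
3. For every $\varepsilon>0$, we have $\inf_{|\theta-\theta_0|\ge\varepsilon}\|P_\theta-P_0\|>0$.

Ramps separate distributions, so the last condition holds in every identifiable, Hellinger continuous model with compact $\Theta$. In particular, every interior point is regular under the assumptions of Rödder et al. (2025, Theorem 6.1). Their conditions of tightness and of continuity of $f_m^*$ are not needed here.

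**Lemma 3.2.** If $\theta_0$ is regular, there is $c\in(0,1]$ such that, for all $\theta\in\Theta$ and $0<r\le1$,

$$c|\theta-\theta_0|\le\|P_\theta-P_0\|\le H(P_\theta,P_0)\le\frac{|\theta-\theta_0|}c,\qquad cr^p\le\Pi(|\theta-\theta_0|\le r)\le\frac{r^p}c . \tag{5}$$

For the integrated risk we need these bounds to be uniform.

**Assumption 3.3.** The model is *uniformly regular*, meaning that $\Pi$-almost every point is regular and (5) holds for all $\theta_0\in\Theta$ with the same $c$.

The next lemma links the measure $\nu$, under which the network is trained, to the law $P_0^m$, under which it is used.

**Lemma 3.4.** Let $\theta_0$ be regular and let $A_m$ be events determined by $Z$. Then $P_0^m(A_m)\to0$ if and only if $\nu(A_m\cap\{\|u\|\le r\})\to0$ for every $r>0$.

Let $\Delta_m=m^{-1/2}\sum_{j=1}^mI_{\theta_0}^{-1}\dot\ell(Z^j)$. We rely on the following classical result.

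**Theorem 3.5** (Bernstein–von Mises; van der Vaart, 1998, Theorem 10.1). Assume parts 1 and 2 of Assumption 3.1. Suppose that for every $\varepsilon>0$ there are tests of $\theta_0$ against $\{|\theta-\theta_0|\ge\varepsilon\}$ whose error probabilities tend to zero uniformly. Then the total variation distance between the posterior law of $h$ and $\mathcal N(\Delta_m,I_{\theta_0}^{-1})$ tends to zero in $P_0^m$-probability.

**Corollary 3.6.** If $\theta_0$ is regular, then $\sqrt m\{f_m^*(Z)-\theta_0\}-\Delta_m\to0$ in $P_0^m$-probability.

The running examples satisfy all of our model assumptions.

**Lemma 3.7.** In the four models of Section 2.3, every interior point is regular. The models are uniformly regular and $s$-smooth for every $s$.

## 4 Approximation error

We need two approximation results. The first is a version of universal approximation that preserves restriction (1).

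**Lemma 4.1.** Every function $\rho:[0,1]^k\to\mathbb R^p$ satisfying (1) is a uniform limit of ReLU networks with one hidden layer that satisfy (1).

The second result concerns only a neighborhood of $\theta_0$, where a linear function of pooled features suffices. Approximating the score by a growing set of moment functions is a standard route to efficiency (Donald et al., 2003; Jiang et al., 2026).

**Proposition 4.2.** Let $\theta_0$ be regular and $\alpha=\alpha(m)\to\infty$. There are finite linear combinations $g_m(u)=\sum_ja_ju(\psi_j)$ with $\sum_j|a_j|\le\alpha$ such that $g_m-F^*\to0$ in $P_0^m$-probability.

The function $g_m$ depends on $\theta_0$ and may be a poor estimator at other parameters. It is therefore not itself a useful competitor in (2).

## 5 Generalization error

To obtain useful competitors, we cut off the trained network where it exceeds a given function. A minimum of two $\alpha$-Lipschitz functions is $\alpha$-Lipschitz, so this operation respects (1).

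**Definition 5.1.** A *barrier* is a function $b(u)=\max\{g(u),\,a\|u\|+t\}$, where $0\le a\le\alpha$, $t\in\mathbb R$, and $g(u)=\sum_ja_ju(\psi_j)$ is a finite sum with $\sum_j|a_j|\le\alpha$. It is *admissible* if $b(0)\le\alpha^3$ and $b(u)\ge(2/c)\|u\|$ whenever $\|u\|\ge\alpha$.

**Lemma 5.2.** For every barrier $b$, the excess $w=(F-b)_+$ satisfies

$$\int\{w^2-2w(y-b)\}\,d\Lambda\le1/m .$$

By (5), an admissible barrier lies above nearly all responses $y$ that are far from $\theta_0$. At those training points the integrand is nonnegative, so they can be dropped. What remains is a learning problem in a small window around $\theta_0$, whose effective sample size grows with $\lambda$. We control it under the growth condition

$$N/m^{p/(2s)}\to\infty,\qquad\alpha\to\infty,\qquad\log\alpha=o(\log\log\lambda). \tag{6}$$

For instance, $\alpha=\log\log\lambda$ is allowed, and this choice does not depend on the model.

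**Proposition 5.3** (Comparison principle). Assume (5) and (6), and use either training scheme. For large $m$ there is an event $E_m$, determined by the training data, with $\mathbb P(E_m^c)\le\alpha^{-6}$ and the following property. On $E_m$, every admissible barrier $b$ satisfies

$$\int_{\|u\|\le\alpha}(F-b)_+^2\,d\nu\le8\int(F^*-b)_+^2\,d\nu+C\alpha^{-12}. \tag{7}$$

The constant $C$ and the threshold for $m$ depend on $\theta_0$ only through $c$.

Thus the network nearly stays below a barrier whenever the Bayes estimator does. The global approximation error of the network class does not appear in (7).

## 6 Statistical guarantees for neural estimators

### 6.1 Consistency and efficiency

Lemma 5.2 already yields a bound for all sample sizes.

**Theorem 6.1.** Use standard training and let $\theta_0$ be regular. There is $C<\infty$ such that, for all $m,N\ge1$ and $\alpha\ge2/c$,

$$\mathbb E\,R_{\theta_0}(\hat f)\le C\alpha^2\big(m^{-1}+N^{-2/p}\big).$$

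In particular, if $\alpha\to\infty$ and $\alpha=o(\min\{m^{1/2},N^{1/p}\})$, then $\hat f$ is consistent at every regular point. If moreover $\Pi$-almost every point is regular, then $\mathbb E\,R(\hat f)\to0$.

The last statement gives the conclusion of Rödder et al. (2025, Theorem 6.1) for the class $\mathcal F^\alpha$, with $N\to\infty$ arbitrarily slowly. It holds under their assumptions whenever $\Pi(\partial\Theta)=0$.

For the main result, let $G_{m,\theta}$ be the distribution function of $\sqrt m\{\hat f(Z)-\theta\}$ under $Z\sim P_\theta^m$, with the trained network held fixed. The parametric bootstrap estimates $G_{m,\theta_0}$ by $G_{m,\hat\theta}$, where $\hat\theta=\hat f(Z)$. It may be defined arbitrarily if $\hat\theta\notin\Theta$.

**Theorem 6.2.** Use standard training, with $s=1$, or interpolated training in an $s$-smooth model. Assume (6). At every regular $\theta_0$, with $Z\sim P_{\theta_0}^m$, the following hold as $m\to\infty$.

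1. *Asymptotic normality and efficiency.* We have
$$\sqrt m\{\hat f(Z)-\theta_0\}-\Delta_m\xrightarrow{p}0 . \tag{8}$$
Hence $\sqrt m\{\hat f(Z)-f_m^*(Z)\}\xrightarrow{p}0$ and $\sqrt m\{\hat f(Z)-\theta_0\}\xrightarrow{d}\mathcal N(0,I_{\theta_0}^{-1})$.
2. *Bootstrap consistency.* Both $G_{m,\theta_0}$ and $G_{m,\hat\theta}$ converge uniformly, in probability, to the distribution function of $\mathcal N(0,I_{\theta_0}^{-1})$.
3. *Pointwise risk.* We have $m\,R_{\theta_0}(\hat f)\xrightarrow{L^1}\operatorname{tr}I_{\theta_0}^{-1}$.

If the model is uniformly regular, then in addition

$$\limsup_{m\to\infty}\ \sup_{\theta\in\Theta}\ m\,\mathbb E\,R_\theta(\hat f)<\infty,\qquad\frac{R(\hat f)}{R(f_m^*)}\xrightarrow{L^1}1 . \tag{9}$$

By Lemma 3.7, all of these conclusions hold for the examples of Section 2.3 with $N=\lceil m^\varepsilon\rceil$, for any $\varepsilon>0$. One uses interpolated training with $s>p/(2\varepsilon)$.

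**Remark 6.3.** Parts 1 and 2 also hold for the untied networks of Rödder et al. (2025) if the size of $N$ is of no concern. Under their assumptions, their Proposition 4.6 and Corollary 5.5 provide $N(m)$ and $\alpha(m)$ for which the excess risk is at most $m^{-2-p/2}$ with probability tending to one. Then (4), Lemma 3.4 and Corollary 3.6 give (8), and part 2 follows as in Appendix A.5.

### 6.2 Optimality of the number of simulations

Let $\Theta=[0,1]^p$ carry the uniform prior. Let $\mathcal M_s$ be the set of models

$$P_\theta=\mathcal N(\mu(\theta),\mathrm{Id}_p),\qquad\mu(\theta)=\theta+\delta(\theta)e_1,$$

where $\delta\in C^s(\mathbb R^p)$ and all its partial derivatives of order at most $s$ are bounded by $1/(2p)$. These models are uniformly regular and $s$-smooth, and all their interior points are regular (Appendix B).

A *learning rule* chooses, for each $m$, a deterministic or random design $\theta_1,\dots,\theta_N$ before seeing any simulation. It receives independent samples $Z_i\sim P_{\theta_i}^m$ and returns an estimator $\tilde f_m$, which need not be a network. The rule may be randomized and may know $\mathcal M_s$, but it does not know $\delta$.

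**Theorem 6.4.** Fix $s\ge1$ and a learning rule.

1. If $\liminf N/m^{p/(2s)}<\infty$, then (8) fails for $\tilde f_m$ at some interior point of some model in $\mathcal M_s$.
2. If $\liminf N/m^{p/(2s)}=0$, then $R(\tilde f_m)/R(f_m^*)$ is unbounded in probability in some model in $\mathcal M_s$.

The models and the point do not depend on $m$.

Theorems 6.2 and 6.4 give an exact criterion: *a learning rule that satisfies (8) at every regular point of every $s$-smooth model exists if and only if $N/m^{p/(2s)}\to\infty$.* The case $s=1$ shows that standard training is optimal under Assumption 3.1 alone.

## 7 Conclusion

A trained neural estimator can have the same first-order frequentist properties as the Bayes estimator at every regular parameter. A Lipschitz restriction suffices for this, and the resulting network needs no more simulations than any other non-adaptive method.

The results have some limitations. They concern near-global minimizers of the training risk, and we do not analyze gradient descent or bound the widths. Condition (6) lets $\alpha$ grow only slowly, and we give no rate for the convergence in (8). Sequential designs and the nonparametric bootstrap are not covered. For Bayes efficiency, as opposed to pointwise efficiency, the case $N\asymp m^{p/(2s)}$ remains open.

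## Appendix A: Proofs of general results

The constant $C$ may change from line to line. It depends only on $p,d,B,c$ and, for interpolated training, on $s$ and the derivative bounds. Until Appendix A.5, thresholds for "large $m$" depend only on these quantities and on the sequences $N$ and $\alpha$, unless Assumption 3.1 is used.

### A.1 Preliminaries

The span of $\Psi$ is dense in $L^2(P)$ for every $P$, by the argument of Cybenko (1989). Indeed, a finite signed measure that annihilates $\Psi$ vanishes on all half-spaces by bounded convergence. Its Fourier transform then vanishes, so it is zero. This also shows that $\Psi$ separates distributions.

The class $\Psi$ is a monotone transform of a subset of a finite-dimensional space. Hence it is a VC-subgraph class, and its $L^2(Q)$-covering numbers are at most $(A/\varepsilon)^v$ for all $Q$ and $\varepsilon\le1$, with $A\ge e$ and $v\ge1$ depending only on $d$ (van der Vaart and Wellner, 1996, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18). Bounds of the same form follow for the classes $\{\psi-\psi'\}$ and $\{(z,z')\mapsto\psi(z)-\psi(z')\}$.

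We use the following maximal inequality (Chernozhukov et al., 2014, Corollary 5.1). If a countable class $\mathcal G$ of functions bounded by one has such covering numbers, and $Pg^2\le\kappa^2\le1$ for all $g\in\mathcal G$, then

$$\mathbb E\sup_{g\in\mathcal G}\sqrt m\,|(\mathbb P_Z-P)g|\le C\Big\{\kappa\sqrt{\log(A/\kappa)}+\frac{\log(A/\kappa)}{\sqrt m}\Big\}. \tag{10}$$

For $\kappa=2\varepsilon^2$ and $m\ge\varepsilon^{-4}$, the right-hand side is at most $C\varepsilon$. For $\kappa=1$, the bounded differences inequality gives, for all $P$ and $m$,

$$\mathbb P(\sqrt m\,\|\mathbb P_Z-P\|>t)\le Ce^{-t^2/C}. \tag{11}$$

For interpolated training, write

$$x_i(\theta)=\big[P_\theta+\mathbb P_{Z_i}-P_{t_1}+e(\theta)\big]_0^1,\qquad e(\theta)=\sum_jL_j(\theta)\bar P_j-P_\theta-(\bar P_1-P_{t_1}).$$

The $L_j$ are bounded on their cell and reproduce polynomials of degree less than $s$. Taylor's theorem therefore gives $\|e(\theta)\|\le CK^{-s}+C\sum_j\|\bar P_j-P_{t_j}\|$. Each $\bar P_j$ is the empirical distribution of $nm$ draws. So for $\lambda\ge1$, inequality (11) shows that $\sqrt m\|e(\theta)\|$ has a tail of the form (11) and that

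$$\mathbb E\sqrt m\,\|e(\theta)\|\le C\lambda^{-1/(4p)}. \tag{12}$$

Clipping does not increase the distance to $P_\theta$. Hence, in both schemes, the measures $\nu$ and $\mathbb E\Lambda$ have the following property.

**(T)** The $\theta$-marginal is $m^{p/2}\Pi$, and given $\theta$, the variable $\sqrt m\|x-P_\theta\|$ has a tail of the form (11).

### A.2 Bayes risk

*Proof of Lemma 3.2.* Differentiability in quadratic mean implies

$$\|p_\theta-p_{\theta_0}-(\theta-\theta_0)^\top\dot\ell\,p_{\theta_0}\|_{L^1}=o(|\theta-\theta_0|).$$

The map $a\mapsto\sup_\psi|P_0(\psi\,a^\top\dot\ell)|$ is a norm on $\mathbb R^p$, because $\Psi$ has dense span and $I_{\theta_0}$ is non-singular. This proves the first inequality near $\theta_0$. Elsewhere it follows from part 3 of Assumption 3.1 and the boundedness of $\Theta$.

The second inequality holds because $H$ dominates the total variation distance. The third follows from differentiability in quadratic mean and $H\le\sqrt2$. The bounds on $\Pi$ follow from part 2 of Assumption 3.1. ∎

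**Lemma A.1.** Assume (5), and let $\mathcal T_t=\{|h|\ge t,\ \|u\|\le c|h|/2\}$. For $t\ge0$,

$$\int_{\mathcal T_t}(1+|h|^4)\,d(\nu+\mathbb E\Lambda)\le Ce^{-t^2/C}. \tag{13}$$

For every $r$, the integral $\int_{\|u\|\le r}(1+|h|^4)\,d\nu$ is bounded in $m$. Moreover, $\nu(\|u\|\le r_0)\ge c/2$ for some $r_0\le C$.

*Proof.* On $\mathcal T_t$, (5) gives $\sqrt m\|x-P_\theta\|\ge c|h|/2$. By (T), this event has conditional probability at most $Ce^{-|h|^2/C}$ given $\theta$. The set $\{|h|\le j\}$ has mass at most $j^p/c$ under both measures. Summing over the shells $j-1\le|h|<j$ proves (13).

The second claim follows from $\{\|u\|\le r\}\subset\{|h|\le2r/c\}\cup\mathcal T_0$. The third follows from $\nu(|h|\le1)\ge c$, property (T), and

$$\|u\|\le|h|/c+\sqrt m\,\|x-P_\theta\|. \tag{14}$$

∎

For $\alpha\ge2/c$ and $t\ge0$, the function $b_t(u)=t+(2/c)\|u\|$ is a barrier. We will often use that

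$$(y-b_t)_+\le|h|\,\mathbf 1_{\mathcal T_t}. \tag{15}$$

*Proof of Lemma 3.4.* By local asymptotic normality, $P^m_{\theta_0+h_m/\sqrt m}$ and $P_0^m$ are mutually contiguous for every bounded sequence $h_m$ (van der Vaart, 1998, Theorem 7.2 and Example 6.5). Put $A_{m,r}=A_m\cap\{\|u\|\le r\}$.

Suppose that $P_0^m(A_m)\to0$. For $M\ge2r/c$,

$$\nu(A_{m,r})\le\frac{M^p}c\sup_{|h|\le M}P^m_{\theta_0+h/\sqrt m}(A_m)+\nu(\mathcal T_M).$$

The first term tends to zero by contiguity, and the second is small for large $M$ by (13).

Conversely, there is $|h_m|\le1$ with $P^m_{\theta_0+h_m/\sqrt m}(A_{m,r})\le\nu(A_{m,r})/c$. If the right-hand side tends to zero, then $P_0^m(A_{m,r})\to0$. Now let $r\to\infty$ and use (11). ∎

*Proof of Corollary 3.6.* By (5) and (11), the tests $\mathbf 1\{\|\mathbb P_Z-P_0\|>c\varepsilon/2\}$ meet the requirement of Theorem 3.5. For any $M_m\to\infty$, Lemma A.1 and Markov's inequality give

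$$\nu\big(\mathbb E(|h|^2\mid Z)>M_m,\ \|u\|\le r\big)\to0.$$

By Lemma 3.4, the posterior second moment of $h$ is bounded in $P_0^m$-probability. The same is true of the second moment of $\mathcal N(\Delta_m,I_{\theta_0}^{-1})$. By the Cauchy–Schwarz inequality, the squared distance between the means of two laws $Q,Q'$ is at most $\int|h|^2d(Q+Q')\int d|Q-Q'|$. Theorem 3.5 now gives the claim. ∎

### A.3 Approximation error

*Proof of Lemma 4.1.* We treat each coordinate separately. Extend $\rho_l$ to $\mathbb R^k$ by clipping its arguments, multiply it by $1-\varepsilon$, and mollify. The result is smooth and close to $\rho_l$, and it satisfies both bounds in (1) with slack.

Approximate it in $C^1([0,1]^k)$ by a polynomial. Every polynomial is a finite sum of terms $q_j(a_j^\top\cdot)$ with univariate polynomials $q_j$. Replace each $q_j$ by a fine piecewise linear interpolant. The error is small in both the uniform norm and the Lipschitz seminorm, so (1) still holds. On the cube, the resulting function is a ReLU network with one hidden layer. ∎

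*Proof of Proposition 4.2.* Since $\Psi$ has dense span and $\alpha\to\infty$, there are finite sums $\sum_ja_j\psi_j$ with $\sum_j|a_j|\le\alpha$ that converge to $\pm(I_{\theta_0}^{-1}\dot\ell)_l$ in $L^2(P_0)$. Under $P_0^m$, the difference $g_m(u)\mp\Delta_{m,l}$ is centered, and its variance is at most the squared $L^2(P_0)$ error. Corollary 3.6 completes the proof. ∎

### A.4 Generalization error

*Proof of Lemma 5.2.* Enumerate $\Psi$. Let $b^{(k)}$ be obtained from $b$ by replacing $\|u\|$ with the maximum of $|u(\psi)|$ over the first $k$ ramps. Replace the $l$th coordinate of $\hat f$ by $\theta_{0,l}\pm m^{-1/2}\min(F,b^{(k)})$, and clip it to $[-B,B]$. Clipping does not increase the loss.

The new estimator is a function of finitely many pooled features and satisfies (1). By Lemma 4.1, its training risk is at least the infimum in (2). Multiplying (2) by $m^{1+p/2}$ and letting $k\to\infty$, bounded convergence gives

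$$\int(F-y)^2\,d\Lambda\le\int\{\min(F,b)-y\}^2\,d\Lambda+1/m .$$

The two integrands differ by $w^2-2w(y-b)$. ∎

The next lemma bounds the network at the input $P_0$, that is, at $u=0$.

**Lemma A.2.** Assume (5), and let $\alpha\ge2/c$ and $t\ge0$. Then $F(0)\le t+U_t+2\alpha V$ for nonnegative random variables with

$$\mathbb EU_t^2\le C(e^{-t^2/C}+m^{-1}).$$

Moreover, $\mathbb EV^4\le C(1+\sqrt m\,N^{-1/p})^4$ for standard training and $\mathbb EV^4\le C$ for interpolated training.

*Proof.* Let $w=(F-b_t)_+$. We have $w^2-2w(y-b_t)\ge w^2/2-2(y-b_t)_+^2$. Hence Lemma 5.2, (13) and (15) give $\mathbb E\int w^2d\Lambda\le C(e^{-t^2/C}+m^{-1})$.

Define a probability measure $\xi\le\Lambda/c$ as follows. For standard training, $\xi$ is uniform on the $k=\lceil Nm^{-p/2}\rceil$ training pairs whose $\theta_i$ are closest to $\theta_0$. For interpolated training, $\xi$ is the normalized restriction of $\Lambda$ to $\{|h|\le1\}$. Integrating

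$$F(0)\le F(u)+\alpha\|u\|\le t+w(u)+2\alpha\|u\|$$

with respect to $\xi$ gives the claimed inequality, with $U_t=\int w\,d\xi$ and $V=\int\|u\|\,d\xi$. The bound on $U_t$ follows from $U_t^2\le c^{-1}\int w^2d\Lambda$.

For interpolated training, the bound on $V$ follows from (14) and (T). For standard training, let $r_k$ be the distance from $\theta_0$ to the $k$th closest $\theta_i$. By (5) and the Chernoff bound for the binomial distribution, $\mathbb P(r_k>r)\le e^{-Nr^p/C}$ whenever $r^p\ge Ck/N$. Hence

$$\mathbb Er_k^4\le C(k/N)^{4/p}\le C(m^{-1/2}+N^{-1/p})^4.$$

The selection of the $k$ pairs depends only on the $\theta_i$, so (11) and (14) give the bound on $V$. ∎

We now compare $\Lambda$ and $\nu$ on the window $W=\{|h|\le T\}$, where $T=4\alpha/c$. Let $\mathcal L$ be the set of functions $\varphi:\ell^\infty(\Psi)\times\mathbb R^p\to[-1,1]$ that vanish for $\|u\|\ge2\alpha$ and satisfy

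$$|\varphi(u,h)-\varphi(u',h')|\le\|u-u'\|+|h-h'|.$$

**Lemma A.3.** Assume (5) and (6). There is a random variable $D\ge\sup_{\varphi\in\mathcal L}|\int_W\varphi\,d(\Lambda-\nu)|$ such that $\mathbb ED\le C\alpha^p(\log\lambda)^{-1/(4v)}$ for large $m$.

*Proof.* Let $\varepsilon=(\log\lambda)^{-1/(4v)}$. By (6) and $m\ge\lambda$, the quantities $T\varepsilon$, $T/(\varepsilon^4\sqrt m)$ and $\lambda^{-1/(4p)}/\varepsilon^4$ all tend to zero.

*Step 1: reduction to finitely many features.* Choose a set $\Psi_\varepsilon$ of at most $C\sqrt{\log\lambda}$ ramps, and for each $\psi$ some $\psi^\circ\in\Psi_\varepsilon$ with $P_0(\psi-\psi^\circ)^2\le\varepsilon^4$. Put $\omega(u)=\sup_\psi|u(\psi)-u(\psi^\circ)|$.

For $|h|\le T$ we have $H(P_\theta,P_0)\le T/(c\sqrt m)\le\varepsilon^4$. Thus $g=\psi-\psi^\circ$ satisfies $P_\theta g^2\le2\varepsilon^4$. By the Cauchy–Schwarz inequality,

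$$\sqrt m\,|(P_\theta-P_0)g|\le\sqrt m\,H(P_\theta,P_0)\Big(\sqrt{P_\theta g^2}+\sqrt{P_0g^2}\Big)\le3T\varepsilon^2/c\le\varepsilon .$$

Together with (10), this gives $\mathbb E_\theta\,\omega(u)\le C\varepsilon$. Hence $\int_W\omega\,d\nu\le CT^p\varepsilon$.

*Step 2: removal of the interpolation error.* For standard training put $\Lambda'=\Lambda$, so that $\mathbb E\Lambda'=\nu$. For interpolated training, define $\Lambda'$ like $\Lambda$, but with the inputs

$$x_i'(\theta)=[P_\theta+\mathbb P_{Z_i}-P_{t_1}]_0^1.$$

For all $\varphi\in\mathcal L$, the quantity $|\int_W\varphi\,d(\Lambda-\Lambda')|$ is at most $m^{p/2}\int_W\sqrt m\|e(\theta)\|\,\Pi(d\theta)$. By (12), this bound has mean at most $CT^p\varepsilon$.

For $|h|\le T$, the node $t_1$ in the cell of $\theta$ satisfies $H(P_\theta,P_{t_1})\le C(T/\sqrt m+1/K)\le\varepsilon^4$, by (5). Couple $Z_i$ with $Z'\sim P_\theta^m$ so that the pairs of replicates are independent and each pair differs with probability at most $\varepsilon^4$. Applying (10) to the functions $\psi(z)-\psi(z')$ gives

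$$\mathbb E\sqrt m\,\|x_i'(\theta)-\mathbb P_{Z'}\|\le\mathbb E\sqrt m\,\|(\mathbb P_{Z_i}-P_{t_1})-(\mathbb P_{Z'}-P_\theta)\|\le C\varepsilon .$$

Since $\omega$ is $2$-Lipschitz, we obtain in both schemes

$$\sup_{\varphi\in\mathcal L}\Big|\int_W\varphi\,d(\mathbb E\Lambda'-\nu)\Big|+\int_W\omega\,d\mathbb E\Lambda'\le CT^p\varepsilon .$$

*Step 3: quantization.* The measure $\Lambda'$ is an average of independent, identically distributed random measures. These are either $N$ measures of mass $m^{p/2}$, or $n$ measures of mass at most $CT^p$ on $W$. In both cases $\operatorname{Var}\Lambda'(S)\le CT^{2p}\lambda^{-1/2}$ for measurable $S\subset W$.

Put $\bar u(\psi)=\varepsilon\lfloor u(\psi^\circ)/\varepsilon\rfloor$, and round $h$ to $\bar h\in\varepsilon\mathbb Z^p$. Then $\|u-\bar u\|+|h-\bar h|\le\omega(u)+C\varepsilon$. Let $S_1,\dots,S_J\subset W$ be the level sets of $(\bar u,\bar h)$ on which $\|\bar u\|<2\alpha$. Their number satisfies

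$$\log J\le(|\Psi_\varepsilon|+p)\log(CT/\varepsilon)=o(\log\lambda).$$

For all $\varphi\in\mathcal L$,

$$\Big|\int_W\varphi\,d(\Lambda'-\mathbb E\Lambda')\Big|\le\int_W(\omega+C\varepsilon)\,d(\Lambda'+\mathbb E\Lambda')+\sum_{j=1}^J|\Lambda'(S_j)-\mathbb E\Lambda'(S_j)| .$$

The right-hand side has mean at most $CT^p(\varepsilon+J\lambda^{-1/4})\le CT^p\varepsilon$. Take $D$ to be the sum of the bounds from Steps 2 and 3. ∎

*Proof of Proposition 5.3.* Put

$$\tau=\int_{\mathcal T_\alpha}|h|^4\,d(\Lambda+\nu),\qquad E_m=\{D+\tau+m^{-1}\le\alpha^{-18}\}.$$

By (6), (13) and Lemma A.3, the mean of $D+\tau+m^{-1}$ tends to zero faster than every power of $1/\alpha$. Hence $\mathbb P(E_m^c)\le\alpha^{-6}$ for large $m$.

Work on $E_m$, and let $b$ be admissible. Define

$$w=(F-b)_+,\qquad\Gamma=w^2-2w(y-b),\qquad\chi(u)=[2-\|u\|/\alpha]_0^1.$$

We claim that $(y-b)_+\le2|h|^2\mathbf 1_{\mathcal T_\alpha}$ wherever $\chi\mathbf 1_W<1$. If $\|u\|>\alpha$, this follows from $b\ge(2/c)\|u\|$. If $\|u\|\le\alpha$ and $|h|>T$, the point lies in $\mathcal T_\alpha$, and $b\ge b(0)-\alpha^2\ge-|h|^2$ because $b(0)\ge0$. Since $\Gamma\ge-(y-b)_+^2$, Lemma 5.2 yields

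$$\int_W\chi\Gamma\,d\Lambda\le m^{-1}+4\tau .$$

Next we pass from $\Lambda$ to $\nu$. Extend $F$ to all bounded $u$ by clipping the pooled features, and put $M=w(0)+\alpha^3$. On $W\cap\{\|u\|\le2\alpha\}$, the functions $w$, $b$ and $y$ are bounded by $CM$ and are $2\alpha$-Lipschitz. Thus $\chi\Gamma/(CM^2)$, with $y$ truncated to $[-T,T]$, belongs to $\mathcal L$. The remaining set $W^c\cap\{\|u\|\le2\alpha\}$ lies in $\mathcal T_\alpha$, and there $|\Gamma|\le CM^2|h|^4$. Consequently,

$$\int\chi\Gamma\,d\nu\le m^{-1}+4\tau+CM^2(D+\tau)\le CM^2\alpha^{-18}. \tag{16}$$

Let $Y=\int\chi w^2d\nu$, which is finite. Under $\nu$, the functions $\chi,w,b$ depend only on $Z$, and $F^*=\mathbb E(y\mid Z)$. Therefore

$$\int\chi\Gamma\,d\nu=\int\chi\{w^2-2w(F^*-b)\}\,d\nu\ge\frac Y2-2\int(F^*-b)_+^2\,d\nu . \tag{17}$$

Finally, $w(0)\le w(u)+2\alpha r_0$ on $\{\|u\|\le r_0\}$. By Lemma A.1,

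$$w(0)^2\le C\Big(\int_{\|u\|\le r_0}w^2\,d\nu+\alpha^2\Big). \tag{18}$$

Thus $M^2\le C(Y+\alpha^6)$. For large $m$, the right-hand side of (16) is then at most $Y/4+C\alpha^{-12}$. Combining this with (17) proves (7). ∎

### A.5 Joint results

*Proof of Theorem 6.1.* Since $|F(u)|\le|F(0)|+\alpha\|u\|$, inequality (11) gives

$$\mathbb E_{\theta_0}F^2\le2F(0)^2+C\alpha^2 . \tag{19}$$

Apply Lemma A.2 with $t=0$ and both signs, and sum over $l$. This proves the risk bound. The statement about $R(\hat f)$ follows by bounded convergence. ∎

*Proof of Theorem 6.2.* In Steps 1 to 3 we fix an arbitrary sequence of training outcomes in $E_m$, so that $F$ is deterministic. A limit that holds along every such sequence holds uniformly on $E_m$, and hence in probability.

*Step 1: asymptotic linearity.* Take $g_m$ from Proposition 4.2, fix $M>0$, and let

$$b(u)=\max\{g_m(u),\ (4/c)\|u\|-M\}.$$

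Then $b(0)=0$, and $b(u)\ge(2/c)\|u\|$ for $\|u\|\ge cM/2$. So $b$ is an admissible barrier for large $m$. For $r\ge cM/2$, Jensen's inequality and (13) give

$$\int_{\|u\|>r}(F^*-b)_+^2\,d\nu\le\int_{\|u\|>r}(y-b)_+^2\,d\nu\le\int_{\mathcal T_r}|h|^2\,d\nu\le Ce^{-r^2/C}.$$

On $\{\|u\|\le r\}$ we have

$$(F^*-b)_+\le\min\{|F^*-g_m|,\ |F^*|+M\}.$$

The first bound tends to zero in $\nu$-measure on this set, by Proposition 4.2 and Lemma 3.4. By Lemma A.1 and Jensen's inequality, the set has bounded mass and the second bound has bounded $L^4(\nu)$-norm on it. Hence $\int_{\|u\|\le r}(F^*-b)_+^2d\nu\to0$. As $r$ is arbitrary, $\int(F^*-b)_+^2d\nu\to0$.

Now (7) and Lemma 3.4 show that $(F-b)_+\to0$ in $P_0^m$-probability. Both $\|u\|$ and $g_m$ are bounded in $P_0^m$-probability, so $\limsup_mP_0^m(b\ne g_m)\to0$ as $M\to\infty$. It follows that $(F-g_m)_+\to0$ in $P_0^m$-probability. By Proposition 4.2, the same holds for $(F-F^*)_+$. Using both signs and Corollary 3.6 proves part 1.

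*Step 2: the bootstrap.* Let $\theta_m=\theta_0+h_m/\sqrt m$ with $h_m\to h$. By contiguity, the expansion (8) also holds under $P_{\theta_m}^m$. By Le Cam's third lemma, $\Delta_m\xrightarrow{d}\mathcal N(h,I_{\theta_0}^{-1})$ under this law. Hence $G_{m,\theta_m}$ converges to the distribution function $G$ of $\mathcal N(0,I_{\theta_0}^{-1})$, and it does so uniformly because $G$ is continuous. A subsequence argument gives, for every $M$,

$$\sup_{|\theta-\theta_0|\le M/\sqrt m}\|G_{m,\theta}-G\|_\infty\to0.$$

Since $\sqrt m(\hat\theta-\theta_0)$ is bounded in probability, part 2 follows.

*Step 3: fourth moments.* We show, using only (5) and (6), that for large $m$

$$\mathbb E_{\theta_0}F^4\le C\quad\text{on }E_m. \tag{20}$$

Let $w=(F-b_0)_+$. For $0\le t\le\alpha^3$ the barrier $b_t$ is admissible. So (7), Jensen's inequality, (13) and (15) give

$$\int_{\|u\|\le\alpha}(w-t)_+^2\,d\nu\le C(e^{-t^2/C}+\alpha^{-12}).$$

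The case $t=0$ and (18) show that $w(0)\le C\alpha$. Hence $w\le C\alpha^2\le\alpha^3$ on $\{\|u\|\le\alpha\}$. The identity $w^8=168\int_0^\infty t^5(w-t)_+^2\,dt$ then yields

$$\int_{\|u\|\le\alpha}w^8\,d\nu\le C\int_0^{C\alpha^2}t^5(e^{-t^2/C}+\alpha^{-12})\,dt\le C .$$

We have $F\le w+(2/c)\|u\|$ everywhere, and $F\le C\alpha+\alpha\|u\|\le C\|u\|^2$ for $\|u\|>\alpha$. With both signs, (14) and (T), this gives $\int_{|h|\le1}F^8d\nu\le C$. So there is a $\theta$ with $|h|\le1$ and $\mathbb E_\theta F^8\le C$.

It remains to pass from $\theta$ to $\theta_0$, although $P_0$ need not be absolutely continuous with respect to $P_\theta$. Write $H^2=H(P_\theta,P_0)^2\le1/(c^2m)$ and $S=\{p_{\theta_0}>4p_\theta\}$. Then $a:=P_0(S)\le4H^2$ and $P_\theta(S)\le H^2$. Let $Q$ have the density

$$q=p_{\theta_0}\mathbf 1_{S^c}+a\,p_\theta.$$

Then $Q\ll P_\theta$. On $S^c$ we have $(p_{\theta_0}-p_\theta)^2\le9p_\theta(\sqrt{p_{\theta_0}}-\sqrt{p_\theta})^2$, and so

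$$\int\frac{(q-p_\theta)^2}{p_\theta}\le3\{9H^2+P_\theta(S)+a^2\}\le42H^2 .$$

By the Cauchy–Schwarz inequality,

$$\int F^4\,dQ^m\le(1+42H^2)^{m/2}(\mathbb E_\theta F^8)^{1/2}\le C.$$

A sample from $Q^m$ arises from $Z\sim P_0^m$ by replacing every replicate in $S$ with a new draw from $P_\theta$. The number $X$ of replacements is binomial with mean $ma\le C$, so $\mathbb EX^4\le C$. The replacements change $F$ by at most $\alpha X/\sqrt m\le X$. This proves (20).

*Step 4: risks.* By Steps 1 and 3, $mR_{\theta_0}(\hat f)\to\operatorname{tr}I_{\theta_0}^{-1}$ uniformly on $E_m$. On the complement we use (19) and Lemma A.2 with $t=\alpha$, where $\mathbb EV^4\le C$ by (6). The Cauchy–Schwarz inequality gives

$$\mathbb E\big[mR_{\theta_0}(\hat f)\mathbf 1_{E_m^c}\big]\le C\big\{e^{-\alpha^2/C}+m^{-1}+\alpha^2\,\mathbb P(E_m^c)^{1/2}\big\}\le C/\alpha . \tag{21}$$

This proves part 3.

The constants and the thresholds for $m$ in (20) and (21) depend on $\theta_0$ only through $c$. Under Assumption 3.3, this gives the first claim in (9). Dominated convergence then shows that

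$$mR(\hat f)\xrightarrow{L^1}\mathcal I:=\int\operatorname{tr}I_\theta^{-1}\,\Pi(d\theta)\in(0,\infty).$$

Corollary 3.6 and Fatou's lemma give $\liminf mR(f_m^*)\ge\mathcal I$, while $R(f_m^*)\le\mathbb ER(\hat f)$. Hence $mR(f_m^*)\to\mathcal I$, and the second claim in (9) follows. ∎

### A.6 Lower bounds

Both proofs superpose perturbations at widely separated scales, as is done for individual lower rates in regression (Györfi et al., 2002, Chapter 3). Fix a smooth $\zeta:\mathbb R^p\to[0,1]$ that equals one for $|\theta|\le1/2$ and zero for $|\theta|\ge1$. Let $\mathcal S$ denote the training data, including the design and any randomization.

*Proof of Theorem 6.4, part 1.* Restrict $m$ to an infinite set on which $N/m^{p/(2s)}$ is bounded. Suppose that (8) holds at all interior points of all models in $\mathcal M_s$. Define

$$\delta_{k,m,t}(\theta)=\frac{k+2}{\sqrt m}\,\zeta\Big(\frac{\theta-t}{r}\Big),\qquad r=M_k\,m^{-1/(2s)}.$$

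For $r\le1$, its derivatives of order at most $s$ are bounded by $C(k+2)M_k^{-s}$. Choose $M_k$ so that this is at most $2^{-k}/(2p)$. Every sum with at most one such term for each $k$ then defines a model in $\mathcal M_s$.

We construct partial sums $\delta_k$ and nested closed balls $\mathcal B_k$ such that $\delta_k$ is constant on $\mathcal B_k$. Start with $\delta_0=0$ and a ball $\mathcal B_0$ in the interior of $\Theta$.

Given $\delta_{k-1}$, with mean function $\mu_{k-1}$, let $t$ be interior to $\mathcal B_{k-1}$. At $t$ we have $\Delta_m=\sqrt m\{\bar Z-\mu_{k-1}(t)\}$, where $\bar Z$ is the sample mean. Let the replicates in $Z$ have the shifted mean $\mu_{k-1}(t)+(k+2)e_1/\sqrt m$, and put

$$q_{m,t}(\mathcal S)=\mathbb P\big(\sqrt m\,e_1^\top\{\tilde f_m(Z)-t\}>k\mid\mathcal S\big).$$

First let $\mathcal S$ be simulated from model $\delta_{k-1}$. The shifted law of $Z$ is contiguous to the unshifted one, so (8) still holds. Moreover, $\Delta_{m,1}\sim\mathcal N(k+2,1)$ is independent of $\mathcal S$. Thus $q_{m,t}(\mathcal S)\to\Phi(2)>0.9$ in probability, where $\Phi$ is the standard normal distribution function. Hence

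$$\beta_m(t):=\mathbb P(q_{m,t}(\mathcal S)\le0.9)\to0.$$

By bounded convergence, the average $\bar\beta_m$ of $\beta_m(t)$ over $\mathcal B_{k-1}$ also tends to zero.

Now add $\delta_{k,m,t}$ to the model. The Kullback–Leibler divergence of the new law of $\mathcal S$ from the old one is

$$\frac m2\sum_{i=1}^N\mathbb E\,\delta_{k,m,t}(\theta_i)^2\le\frac{(k+2)^2}2\sum_{i=1}^N\mathbb P(|\theta_i-t|\le r).$$

Its average over $t\in\mathcal B_{k-1}$ is at most $C(k+2)^2Nr^p/\operatorname{vol}(\mathcal B_{k-1})$, which is bounded by some $D_k$ that does not depend on $m$. By Markov's inequality, there is an interior point $t=t(m)$ with $\beta_m(t)\le3\bar\beta_m$ and divergence at most $3D_k$.

We use the inequality $Q(A)\le\{\mathrm{KL}(Q\Vert P)+\log2\}/\log\{1/P(A)\}$. It shows that the event $\{q_{m,t}\le0.9\}$ has vanishing probability under the new law as well. Choose a large $m_k$, and put $t_k=t(m_k)$ and $\delta_k=\delta_{k-1}+\delta_{k,m_k,t_k}$. In model $\delta_k$ with true parameter $t_k$, the sample $Z$ has exactly the shifted law above. Therefore

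$$\mathbb P\big(\sqrt{m_k}\,e_1^\top\{\tilde f_{m_k}(Z)-t_k\}>k\big)\ge0.8 . \tag{22}$$

Let $\eta_k=0.01\,[m_k\{N(m_k)+1\}]^{-1/2}$. Take $\mathcal B_k\subset\mathcal B_{k-1}$ with center $t_k$ and radius at most $\min(r/2,\eta_k)$. Choose all later $m_j$ so large that $\sum_{j>k}(j+2)m_j^{-1/2}\le\eta_k$.

Finally, put $\delta=\lim\delta_k$, and let $\theta_0$ be the common point of the balls. At sample size $m_k$, passing from $(\delta_k,t_k)$ to $(\delta,\theta_0)$ moves the mean of each of the $m_k\{N(m_k)+1\}$ Gaussian vectors by at most $2\eta_k$. By Pinsker's inequality, the law of $(\mathcal S,Z)$ changes by at most $0.01$ in total variation. So (22) gives, in model $\delta$ at $\theta_0$,

$$\mathbb P\big(\sqrt{m_k}\,e_1^\top\{\tilde f_{m_k}(Z)-\theta_0\}>k-1\big)\ge0.79\quad\text{for all }k .$$

This contradicts (8). ∎

*Proof of Theorem 6.4, part 2.* For a small constant $c_0>0$, put

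$$r_k=\big\lceil\{2N(m_k)\}^{1/p}\big\rceil^{-1},\qquad a_k=c_02^{-k}r_k^s.$$

By assumption, we can choose $m_k\uparrow\infty$ such that $m_ka_k^2\ge k$. Split $\Theta$ into cubes of side $r_k$ with centers $t_{k,j}$. With independent uniform signs $\epsilon_{k,j}$, let

$$\delta(\theta)=\sum_ka_k\sum_j\epsilon_{k,j}\,\zeta\{2(\theta-t_{k,j})/r_k\}.$$

For small $c_0$ we have $a_k\le r_k/16$, and $\delta$ defines a model in $\mathcal M_s$, also after any one term is removed.

Fix $k$ and take $m=m_k$. At least half of the cubes of level $k$ contain no design point. Condition on $\mathcal S$ and on all signs except those of these empty cubes. The remaining signs are still independent and uniform.

Consider an empty cube with center $t$. Its contribution to $R(\tilde f_m)$ depends only on its own sign, and we denote the two values by $\varrho_\pm$. Let $\mu_0$ be the mean function with the term of this cube removed. Then $\mu_0-\mathrm{id}$ is $1/2$-Lipschitz, so $\mu_0$ is a diffeomorphism of $\mathbb R^p$. Its Jacobian determinant lies in $[1/2,3/2]$. For $|\theta-t|\le r_k/8$, put

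$$\theta_\pm=\mu_0^{-1}\{\mu_0(\theta)\mp a_ke_1\}.$$

Then $|\theta_\pm-t|\le r_k/4$ and $|\theta_+-\theta_-|\ge a_k$. Under the sign $\pm$, the mean at $\theta_\pm$ equals $\mu_0(\theta)$, so $Z$ has the same law in the two cases. The maps $\theta\mapsto\theta_\pm$ have Jacobian determinant at least $1/3$. Hence, for some $c_1>0$ depending only on $p$,

$$\varrho_++\varrho_-\ge\frac13\int_{|\theta-t|\le r_k/8}\frac{|\theta_+-\theta_-|^2}2\,d\theta\ge c_1r_k^pa_k^2 .$$

Summing over the empty cubes, the risks under a sign vector and its negative add up to at least $c_1a_k^2/2$. Averaged over the signs, we thus have

$$\mathbb P\big(m_kR(\tilde f_{m_k})\ge c_1k/4\big)\ge1/2.$$

By Fatou's lemma, there is a fixed sign sequence for which the upper limit of this probability is at least $1/2$. On the other hand, $R(f_m^*)\le4p/m$, as the estimator $\mu^{-1}(\bar Z)$ shows. This proves the claim. ∎

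## Appendix B: Proofs of applicability to examples

**Lemma B.1.** Let $\Theta$ be a compact box with a continuous positive prior density. Suppose that the model is identifiable, and that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$ with non-singular information on $\Theta$. Then the model is uniformly regular and every interior point is regular.

*Proof.* Only the uniformity of the first inequality in (5) needs an argument. Suppose that $\|P_{\theta_k}-P_{\theta_k'}\|/|\theta_k-\theta_k'|\to0$. Along a subsequence, both parameters converge, and their normalized difference converges to a unit vector $a$. By identifiability, the two limits are the same point $\theta$. Since $\theta\mapsto p_\theta$ is $C^1$ in $L^1$, the ratio tends to $\sup_\psi|P_\theta(\psi\,a^\top\dot\ell_\theta)|$. This is positive, as in the proof of Lemma 3.2, which is a contradiction. ∎

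The lemma applies to $\mathcal M_s$, where $\mu$ is a $C^s$ diffeomorphism. These models are $s$-smooth because a normal density is $C^\infty$ in $L^1$ as a function of its mean.

*Proof of Lemma 3.7.* We show that $\theta\mapsto p_\theta$ is $C^\infty$ in $L^1$, that $\theta\mapsto\sqrt{p_\theta}$ is $C^\infty$ in $L^2$, and that the model is identifiable with non-singular information. Lemma B.1 then gives the remaining claims.

*Gaussian random fields.* The covariance matrix $\Sigma_\theta$ is positive definite and smooth in $\theta$, which gives both smoothness properties. It suffices to show that $\theta$ is a smooth function of $\Sigma_\theta$.

The diagonal determines $\tau$. For the powered exponential correlation $C(r)$, the function $\log\{-\log C(r)\}$ is affine in $\log r$. Its values at two distances determine the exponent and the range. For the Matérn correlation with smoothness $\kappa$, one distance determines the range, because $\{x^\kappa K_\kappa(x)\}'=-x^\kappa K_{\kappa-1}(x)<0$, where $K_\kappa$ is the modified Bessel function.

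*Max-stable distributions.* Write the distribution function as $e^{-V_\theta}$. Then

$$p_\theta=e^{-V_\theta}\sum_{\mathcal A}\prod_{A\in\mathcal A}(-\partial_AV_\theta),$$

where the sum runs over the partitions of $\{1,\dots,d\}$, and $\partial_A$ differentiates in the $z_j$ with $j\in A$. Put $M(z)=1+\sum_j(z_j^{-1}+|\log z_j|)$. The margins are unit Fréchet, so all moments of $M$ are bounded uniformly in $\theta$.

Call a positive function $g_\theta(z)$ *tame* if each of its $\theta$-derivatives is bounded by $CM^kg_\theta$ for some $C$ and $k$, uniformly on $\Theta$. Sums and products of tame functions are tame.

Suppose that all $-\partial_AV_\theta$ are tame. By homogeneity, $V_\theta=\sum_jz_j(-\partial_jV_\theta)$ is tame. Since $V_\theta\le M$, the functions $e^{-V_\theta}$, $p_\theta$ and $\sqrt{p_\theta}$ are tame as well. All $\theta$-derivatives of $p_\theta$ are then bounded in $L^1$, and those of $\sqrt{p_\theta}$ are bounded in $L^2$. Taylor's formula gives both smoothness properties.

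For the logistic model, with $S=\sum_jz_j^{-1/\theta}$,

$$-\partial_AV_\theta=\prod_{i=1}^{|A|-1}\Big(\frac i\theta-1\Big)\,S^{\theta-|A|}\prod_{j\in A}z_j^{-1-1/\theta}.$$

We have $|\log S|\le CM$, and the derivatives of $\log S$ in $1/\theta$ are the cumulants of a distribution on the points $-\log z_j$. Hence all $\theta$-derivatives of $\log(-\partial_AV_\theta)$ are bounded by multiples of powers of $M$, which gives tameness.

For the Brown–Resnick model, $-\partial_AV_\theta$ is the product of a function of $z$ alone, a normal density and a normal distribution function (Wadsworth and Tawn, 2014). Their arguments are affine in $\log z$. The coefficients and the positive definite covariance matrices are smooth in $\theta$. The density factor is tame by direct differentiation.

Write the distribution function as $\Phi(a;\Sigma)=\int_{x\le0}\phi(a+x;\Sigma)\,dx$, where $|a|\le CM$. It is at least $e^{-CM^2}$. Each of its $\theta$-derivatives is bounded by

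$$C\int_{x\le0}(M+|a+x|)^k\,\phi(a+x;\Sigma)\,dx.$$

Splitting this integral at $|a+x|=C'M$, with $C'$ large, bounds it by $CM^k\Phi(a;\Sigma)$. So this factor is tame too.

Finally, for one replicate, $-\log P_\theta(z_i\le1,\,z_j\le1)$ equals $2^\theta$ in the logistic model. In the Brown–Resnick model it equals $2\Phi(\sqrt{\gamma(r_{ij})/2})$, where $r_{ij}$ is the distance between the two sites. In both models, $\theta$ is therefore a smooth function of finitely many probabilities. This gives identifiability. It also gives non-singular information, since $a^\top\dot\ell_\theta=0$ would force the derivative of every probability in direction $a$ to vanish. ∎
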